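# Limits of Cutset Sensing for Maximum a Posteriori Input Detection with an Uncertain Initial State

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum a posteriori (MAP) detection of a mean shift in an i.i.d. Gaussian input to a stable linear network. Anguluri, Katewa, Roy and Pasqualetti state that noiseless sensors on a node cutset are never worse than sensors on the nodes behind it. We show that this statement, which is valid for a known initial state, fails for a random one. We then determine the size of the failure when the initial covariance tends to infinity and the shift reaches the cutset in steady state. Over long horizons, noiseless sensors behind any cutset lead it by at most $\sum_\lambda |1-|\lambda|^2|/|1-\lambda|^2-1$ samples. The sum runs over the eigenvalues of their subnetwork, which are assumed different from one, and the bound is attained. In the same limit, for every non-negative network that is observable from a one-node cutset, the ordering is reversed: each reachable node behind the cutset is at least as good as the cutset at every horizon. Finally, on long diffusive Toeplitz lines, we find the exact initial variance at which the farthest noiseless sensor overtakes a fixed nearby one.

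## 1. Introduction

A monitor for a cyber-physical network rarely knows the state of the network when it starts to record. An unknown initial state can hide an attack through the zero dynamics of the system [3]. It is therefore important to know whether graphical rules for sensor placement survive this uncertainty.

One such rule is to measure a node cutset that separates the inputs from the rest of the network. It was developed for MAP detectors in [2] and [1]. In particular, [1, Theorem 4.1] states that noiseless sensors on a cutset are at least as good as sensors on all nodes behind it, for any weights and any horizon, in a model with a Gaussian initial state. (Statement numbers refer to the arXiv version of [1].) Sarker and Roy [4] later proved that several gains of initially relaxed consensus networks decrease across cutsets, and argued that detection should therefore improve near the source.

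Two other lines of work suggest caution. The zeros of a network are related to the spectra of its subnetworks [5], and graph separation need not make a measurement irrelevant for estimation [6]. To our knowledge, the resulting loss in detection performance of a cutset has not been determined.

**Contributions:** All results concern stable networks with Gaussian inputs. Unless stated otherwise, the sensors are noiseless and the hypotheses differ in the mean.

First, we give a four-node counterexample to [1, Theorem 4.1] that works for every positive definite initial covariance.

Second, we prove a sharp replacement for a diffuse initial state, that is, one whose covariance tends to infinity. Suppose that the shift reaches the cutset in steady state and that the subnetwork behind it has no eigenvalue at one. Then this subnetwork asymptotically leads the cutset by at most $\kappa-1$ samples, where $\kappa$ depends only on its spectrum. The numbers of inputs and of cutset nodes are arbitrary. Equality holds for one-node cutsets under mild observability, invertibility and connectivity conditions.

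Third, for a diffuse initial state, we reverse the cutset rule in all non-negative networks that are observable from a one-node cutset. The advantage of the remote sensor is governed by a hitting time, and it can be exponential in the network size. In consensus networks the reversal persists at every level of sensor noise.

Fourth, we show that moderate uncertainty suffices. On a long diffusive line driven at one end, and over long horizons, the last node overtakes a fixed node $j$ when the ratio of initial variance to input variance crosses $3/j^2$.

We use parity relations [7], diffuse priors [8], and the compressed shift operator [9]. The single-sensor formula in Lemma 3.3 belongs to the classical theory of Toeplitz forms and best linear estimation of a mean [10, 11]. Sums of Poisson kernels also appear in variance formulas for system identification [12]. We claim no novelty for these tools.

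**Mathematical notation:** The symbol $M\ge0$ denotes entrywise non-negativity, and $\succeq$ denotes the semidefinite order. Eigenvalues and roots are counted with multiplicity. The standard Gaussian tail is $Q_{\mathcal N}$, and $|\cdot|$ is the Euclidean norm. A polynomial with row-vector coefficients is identified with its coefficient sequence in $\ell^2$. There the norm is $\|\cdot\|$, the distance is $d(\cdot,\cdot)$, and multiplication by $z$ is the shift. For $\lambda\ne1$ we write
$$\psi(\lambda)=\frac{\big|1-|\lambda|^2\big|}{|1-\lambda|^2}=\Big|2\,\mathrm{Re}\frac1{1-\lambda}-1\Big| .$$
For $\lambda\neq 0$ we have $\psi(1/\lambda)=\psi(1/\bar\lambda)=\psi(\lambda)$.

## 2. Preliminaries and problem setup

We use the model of [1]. The network has $n$ nodes and an adjacency matrix $G=[g_{ij}]$ with spectral radius less than one. A non-zero $g_{ij}$ is an edge from $j$ to $i$. The state, and the measurements of a sensor set $\mathcal J$, obey
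$$x[k+1]=Gx[k]+\Pi w[k],\qquad y[k]=C_{\mathcal J}x[k]+v[k].\tag{1}$$
Here $\Pi$ and $C_{\mathcal J}$ select the input and sensor nodes. The vectors $x[0]\sim\mathcal N(0,\Sigma_0)$, $v[k]\sim\mathcal N(0,\sigma_v^2I)$ and $w[k]$ are mutually independent. The two equally likely hypotheses are
$$H_i:\quad w[k]\sim\mathcal N(\mu_i,\Sigma),\qquad \Sigma\succ0,\quad i=1,2.$$
Subtracting a known response, we take $\mu_1=0$ and write $\mu=\mu_2$. The MAP detector observes $Y=(y[1],\dots,y[N])$, and $\mathbb P_e(\mathcal J)$ is its error probability.

**Definition 1. *(Node cutset)*** Let the nodes be partitioned into non-empty sets $\mathcal S,\mathcal C,\mathcal P$, with all input nodes in $\mathcal S$. The set $\mathcal C$ is a node cutset, with partitioned set $\mathcal P$, if
$$G=\begin{bmatrix}G_{ss}&G_{sc}&0\\G_{cs}&G_{cc}&G_{cp}\\0&G_{pc}&G_{pp}\end{bmatrix}.$$

Let $m=\mathrm{card}(\mathcal P)$, and let $\chi,\chi_s,\chi_p$ be the characteristic polynomials of $G,G_{ss},G_{pp}$. The partitioned set is driven only by the cutset:
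$$x_p[k+1]=G_{pp}x_p[k]+G_{pc}x_c[k].\tag{2}$$
The network is *observable from node $c$* if the pair $(G,e_c^{\mathsf T})$ is observable. If every node has a self-loop and a path to $c$, this holds for almost all weights [13].

By (2), noiseless data from $\mathcal P$ are a function of the data from $\mathcal C$, plus a term built from $x_c[0]$ and $x_p[0]$. The argument in [1] discards this term because it is independent of the hypothesis. That step needs the term to be independent of the hypothesis *given the cutset data*. This is true when $\Sigma_0=0$, so we do not contradict the results of [1] that assume $x[0]=0$. In general it is false.

**Example 1.** Let $\sigma_v=0$, $\Sigma=1$, $\mu=1$, and
$$\begin{aligned}x_1[k+1]&=w[k],& x_3[k+1]&=x_2[k]-x_3[k]-x_4[k],\\ x_2[k+1]&=x_1[k],& x_4[k+1]&=x_3[k]+x_4[k].\end{aligned}$$
The matrix $G$ is nilpotent, and $\mathcal C=\{3\}$ is a cutset with $\mathcal P=\{4\}$. For $k\ge4$ we have $x_4[k]=w[k-4]$. On the other hand, $\xi=(1,1,0,1)^{\mathsf T}$ is an equilibrium for the input $w\equiv1$, and $\xi_3=0$. At node 3, the mean shift thus has the same effect as replacing $x[0]$ by $x[0]-\xi$. For every $\Sigma_0\succ0$ and $N\ge4$,
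$$\mathbb P_e(\mathcal C)\ge Q_{\mathcal N}\Big(\tfrac12\sqrt{\xi^{\mathsf T}\Sigma_0^{-1}\xi}\Big),\qquad \mathbb P_e(\mathcal P)\le Q_{\mathcal N}\big(\tfrac12\sqrt{N-3}\big).$$
For $\Sigma_0=I$, the cutset errs with probability above $0.19$ at every horizon, while the error behind it decays exponentially. $\square$

## 3. Detection performance of the MAP detector

This section expresses the error probability in a form suited to comparing sensor sets. All proofs are in the Appendix.

Let $u[k]=(\Sigma^{-1/2}w[k],\,v[k+1]/\sigma_v)$ and $\theta=(\Sigma^{-1/2}\mu,\,0)$, and define
$$T_{\mathcal J}(z)=C_{\mathcal J}(zI-G)^{-1}\Pi,\qquad F_{\mathcal J}(z)=\big[\,T_{\mathcal J}(z)\Sigma^{1/2}\quad \sigma_vz^{-1}I\,\big].$$
The second blocks are omitted when $\sigma_v=0$. Then $Y=\mathcal Ox[0]+\mathcal Fu$. Here $\mathcal O$ has block rows $C_{\mathcal J}G^k$, $1\le k\le N$, and $\mathcal F$ is the block lower triangular impulse response matrix of $F_{\mathcal J}$. The vector $u=(u[0],\dots,u[N-1])$ has identity covariance. Its mean is $0$ under $H_1$ and $\theta_N=(\theta,\dots,\theta)$ under $H_2$.

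**Proposition 3.1. *(Error probability)*** If $\Sigma_0\succ0$, then $\mathbb P_e(\mathcal J)=Q_{\mathcal N}(\eta_{\mathcal J}(N)/2)$, where the signal-to-noise ratio (SNR) is
$$\eta_{\mathcal J}^2(N)=\min\big\{\xi^{\mathsf T}\Sigma_0^{-1}\xi+|\theta_N-\tilde u|^2:\ \mathcal O\xi+\mathcal F\tilde u=0\big\}.\tag{3}$$

The *diffuse SNR* $\bar\eta^2_{\mathcal J}(N)$ is the value of (3) with the term $\xi^{\mathsf T}\Sigma_0^{-1}\xi$ removed.

A real row polynomial $q(z)=\sum_{k\ge1}q_kz^k$ is a *parity check* of $\mathcal J$ if $\sum_kq_kC_{\mathcal J}G^k=0$. In that case the negative powers in $p=qF_{\mathcal J}$ cancel, and
$$\sum_kq_ky[k]=\sum_ip_iu[i].$$
These *residuals* are exactly the linear functions of the data that are free of $x[0]$. Let $\mathcal R_{\mathcal J}(N)$ be the space of polynomials $p$ obtained from checks of degree at most $N$. The feasible vectors $\tilde u$ in (3) form its orthogonal complement. Hence, with $0/0=0$,
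$$\bar\eta_{\mathcal J}(N)=\max_{p\in\mathcal R_{\mathcal J}(N)}\frac{|p(1)\theta|}{\|p\|}.\tag{4}$$

Let $\gamma_{\mathcal J}$ be the squared norm of the projection of $\theta^{\mathsf T}$ on the row space of $F_{\mathcal J}(1)$. It is positive exactly when $T_{\mathcal J}(1)\mu\ne0$, that is, when the shift reaches $\mathcal J$ in steady state.

**Lemma 3.2. *(Long horizons and large initial covariance)*** For each network, pair of hypotheses, noise level and sensor set, there are finite constants $\delta_{\mathcal J}$ and $K_{\mathcal J}$ such that:

1. $\bar\eta_{\mathcal J}^2(N)=\gamma_{\mathcal J}N-\delta_{\mathcal J}+o(1)$ as $N\to\infty$.
2. $0\le\eta_{\mathcal J}^2(N)-\bar\eta_{\mathcal J}^2(N)\le K_{\mathcal J}/s$ for all $N$, all $s>0$ and all $\Sigma_0\succeq sI$.

The bound in part 2 is uniform in the horizon. This lets us transfer diffuse comparisons to finite $\Sigma_0$.

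For a real row polynomial $b$ with $b(1)\ne0$, define
$$L_M(b)=\max_{\deg q<M}\frac{q(1)^2|b(1)|^2}{\|qb\|^2},$$
where $q$ is a real scalar polynomial. For a quotient $f$ of two functions of the form $|b|^2$ on the unit circle, define
$$D(f)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\log\big(f(e^{i\omega})/f(1)\big)}{1-\cos\omega}\,d\omega .$$
Then $D(f_1f_2)=D(f_1)+D(f_2)$.

**Lemma 3.3. *(Single-sensor asymptotics)*** As $M\to\infty$, we have $L_M(b)=M-D(|b|^2)+o(1)$. If $h$ is a real scalar polynomial with $h(1)\ne0$, then
$$D(|h|^2)=\sum_{h(\zeta)=0}(\psi(\zeta)-1).\tag{5}$$

The parity checks of a single node $j$ form an ideal that contains $z\chi$. Let $\pi_j$ be its monic generator and $n_j\le n+1$ its degree. If $\gamma_j>0$ and $N\ge n_j$, then (4) gives
$$\bar\eta_j^2(N)=\gamma_j\,L_{N-n_j+1}(\pi_jF_j).\tag{6}$$

## 4. Network analysis of the MAP detector

We measure the advantage of a sensor set over the cutset in samples.

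**Definition 2. *(Lead)*** Let $\gamma_{\mathcal C}>0$. The lead of $\mathcal J$ over $\mathcal C$ is
$$\Delta(\mathcal J)=\lim_{N\to\infty}\frac{\bar\eta^2_{\mathcal J}(N)-\bar\eta^2_{\mathcal C}(N)}{\gamma_{\mathcal C}}\in[-\infty,\infty].$$

The limit exists by Lemma 3.2. When it is finite, the ratio of the diffuse error probability of $\mathcal C$ to that of $\mathcal J$ tends to $\exp(\gamma_{\mathcal C}\Delta(\mathcal J)/8)$.

### 4.1. Noiseless measurements

The cutset rule would give $\Delta(\mathcal P)\le0$. The correct bound is the following.

**Theorem 4.1. *(Sharp bound on the lead of the partitioned set)*** Let $\sigma_v=0$, $\gamma_{\mathcal C}>0$ and $1\notin\mathrm{spec}(G_{pp})$. Then
$$\Delta(\mathcal P)\le\kappa-1,\qquad \kappa=\sum_{\lambda\in\mathrm{spec}(G_{pp})}\frac{\big|1-|\lambda|^2\big|}{|1-\lambda|^2}.$$
Equality holds whenever $\mathcal C=\{c\}$, the network is observable from $c$, $G$ is invertible, and $G_{pc}\ne0$.

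Thus, for any integer $k>\kappa-1$, the cutset with $N+k$ samples beats the partitioned set with $N$ samples, once $N$ and $\Sigma_0$ are large. In the equality case, no $k<\kappa-1$ suffices. Example 1 shows that the eigenvalue one can make every finite number of extra samples insufficient.

If $G\ge0$, then $G_{pp}$ is stable and
$$\kappa=m+2\sum_{l\ge1}\mathrm{tr}\,G_{pp}^l .$$
In the equality case, every closed walk behind the cutset therefore adds twice its weight to the lead. For non-negative networks we can also compare single sensors at finite horizons.

**Assumption 4.2.** The matrix $G$ is non-negative, $\mathcal C=\{c\}$, the network is observable from $c$, and the node $j\in\mathcal P$ is reachable from $c$.

Let $t_l=e_j^{\mathsf T}G_{pp}^{l-1}G_{pc}$, and let $\rho_j=\sum_{l\ge1}t_l>0$ be the steady-state gain from $c$ to $j$. Define a random time $\tau_j$ by $\Pr[\tau_j=l]=t_l/\rho_j$. Its smallest value is the graph distance $\mathrm{dist}(c,j)$. It is non-constant if, for instance, $j$ has a self-loop.

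In the *consensus case*, the rows of $[G_{pp}\ G_{pc}]$ sum to one. Then $\rho_j=1$, and $\tau_j$ is the time at which the random walk with transition probabilities $g_{ik}$, started at $j$, first hits $c$.

**Theorem 4.3. *(Reversal of the cutset rule)*** Let Assumption 4.2 hold, with $\sigma_v=0$ and $\gamma_c>0$.

1. For every $N$,
$$\bar\eta_c(N)\le\Pr[\tau_j<N]\ \bar\eta_j(N).$$
2. If $\tau_j$ is not constant, there is $s_0<\infty$ such that $\mathbb P_e(j)<\mathbb P_e(c)$ for all $\Sigma_0\succeq s_0I$ and all $N>n$.
3. If the network is also observable from $j$, then
$$0\le\Delta(j)\le2\big(\mathbb E[\tau_j]-\mathrm{dist}(c,j)\big).$$
The upper bound is attained if there is only one simple path from $c$ to $j$.

Since $\bar\eta_j^2(N)\le N|\theta|^2$, part 1 is also a lower bound on the error at the cutset. The cutset learns little as long as some reachable node $j$ has a very small value of $\Pr[\tau_j<N]$.

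With one input, the reversal extends to changes in variance.

**Corollary 4.4. *(General scalar Gaussian hypotheses)*** Let Assumption 4.2 hold, with one input, $\sigma_v=0$ and $\Sigma_0=sI$. Let $H_i: w[k]\sim\mathcal N(\mu_i,\sigma_i^2)$ with $\sigma_i>0$, and allow any priors. Then, for every $N$,
$$\limsup_{s\to\infty}\big(\mathbb P_e(j)-\mathbb P_e(c)\big)\le0 .$$

### 4.2. Noisy measurements

With sensor noise, the gain $\rho_j$ decides the ordering over long horizons unless it equals one, as in the gain conditions of [1]. The next result also covers finite horizons and the critical gain.

**Theorem 4.5. *(Reversal with sensor noise)*** Let Assumption 4.2 hold, with $\sigma_v>0$, $\gamma_c>0$ and $\tau_j$ not constant.

1. If $\rho_j\ge1$, there is $s_0<\infty$ such that $\mathbb P_e(j)<\mathbb P_e(c)$ for all $\Sigma_0\succeq s_0I$ and all $N>n$.
2. If $\rho_j=1$ and the network is also observable from $j$, then $0<\Delta(j)\le2(\mathbb E[\tau_j]-\mathrm{dist}(c,j))$.
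3. If $\rho_j<1$, then for each $\Sigma_0\succ0$ we have $\mathbb P_e(c)<\mathbb P_e(j)$ for all large $N$.

In the consensus case, the two sensors have the same error exponent. Sufficient initial uncertainty breaks this tie in favor of the remote sensor.

### 4.3. Single input single output (SISO) line networks

The level $s_0$ above depends on the network. For the diffusive members of the Toeplitz family studied in [1], we can locate the reversal at an explicit initial variance.

**Theorem 4.6. *(Threshold on a Toeplitz line)*** Let $G$ be tridiagonal, with diagonal entries $1-2\beta$ and off-diagonal entries $\beta\in(0,1/2]$. Let one input of variance $\sigma^2$ enter at node 1. Let $\theta=\mu/\sigma\ne0$, $\sigma_v=0$ and $\Sigma_0=s\sigma^2I$. Fix $\beta$, $s>0$ and a cutset node $j\ge2$. Then, as $n\to\infty$,
$$\limsup_{N\to\infty}\left|\frac{\eta_n^2(N)-\eta_j^2(N)}{\theta^2}-\Big(\frac{sj^2}{3}-1\Big)n\right|=o(n).$$

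For long lines and long horizons, node $j$ is therefore better than the last node if $sj^2<3$, and worse if $sj^2>3$. In both cases the error probabilities differ by a factor exponential in $n$. Any positive initial variance, however small, violates the cutset rule at some node of a long enough line.

## 5. Numerical examples

Both examples have one input and noiseless sensors, with $\theta=1$, $x_1[k+1]=w[k]$, $x_2[k+1]=x_1[k]$ and $\mathcal C=\{3\}$.

*(One slow node behind the cutset)*: For $0<\lambda<1$, let
$$x_3[k+1]=\tfrac12x_2[k]+\tfrac12x_4[k],\qquad x_4[k+1]=(1-\lambda)x_3[k]+\lambda x_4[k].$$
Here $\pi_3=\pi_4=\chi$. The polynomial $\chi F_4$ is constant, and $\chi F_3$ is proportional to $z-\lambda$. The multiples of $z-\lambda$ form the orthogonal complement of $(1,\lambda,\lambda^2,\dots)$. For $N\ge4$, (6) gives
$$\bar\eta_4^2=N-3,\qquad \bar\eta_3^2=N-2-\frac{1+\lambda}{1-\lambda}\cdot\frac{1-\lambda^{N-2}}{1+\lambda^{N-2}}.$$
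The lead is $2\lambda/(1-\lambda)$, which equals both $\kappa-1$ and $2(\mathbb E[\tau_4]-1)$. For $\lambda=0.99$ and $N=42$, the diffuse error probabilities are about $0.36$ at the cutset and $0.0009$ behind it.

*(An exponential gap in sample size)*: Let $n=m+3\ge5$, and let
$$x_i[k+1]=\tfrac13x_{i-1}[k]+\tfrac23x_{\min(i+1,n)}[k],\qquad 3\le i\le n .$$
We first check observability from node 3, by considering an eigenvector with $x_3=0$. For a non-zero eigenvalue, $x_1=x_2=0$, and the remaining entries vanish in turn. For the eigenvalue zero, $x_1=0$ and $x_{i+1}=-x_{i-1}/2$ for $3\le i<n$. All odd-indexed entries then vanish, and the last row forces the others to vanish. So no such eigenvector exists.

Along the random walk stopped at node 3, the expectation of $2^{\,n-i}$ grows by at most $1/3$ per step. Hence $\Pr[\tau_n<N]\le N2^{-m}$. Theorem 4.3 and the first step in the proof of Theorem 4.6 give
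$$\bar\eta_3^2(N)\le N^34^{-m},\qquad \bar\eta_n^2(N)\ge N-n .$$
To reach a fixed diffuse error below $1/2$, the last node needs at most $n+O(1)$ samples. The cutset needs $\Omega(4^{n/3})$.

## 6. Conclusion

The noiseless cutset rule does not extend from known to random initial states. For a diffuse initial state, a mean shift that reaches the cutset, and a partitioned set with no eigenvalue at one, the cutset falls behind by at most $\kappa-1$ samples, and this bound is sharp. In non-negative networks that are observable from a one-node cutset, the diffuse ordering is the opposite of the rule. We have not determined the sharp bound for a fixed finite $\Sigma_0$ in a general network, or for covariance shifts with several inputs.

## APPENDIX

*Proof of Proposition 3.1:* Write $Y=M\zeta$ with $M=[\mathcal O\Sigma_0^{1/2}\ \ \mathcal F]$. The Gaussian vector $\zeta$ has identity covariance and mean $0$ or $(0,\theta_N)$. Observing $Y$ is equivalent to observing the projection of $\zeta$ on $(\ker M)^\perp$. The distance $\eta$ between the projected means is the distance from $(0,\theta_N)$ to $\ker M$, which gives (3). The MAP error is $Q_{\mathcal N}(\eta/2)$. $\square$

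The next lemma splits the loss over a long record into one term for each end of the record. Let $\mathcal R(N)$ be spaces of row polynomials of degree less than $N$, with
$$\mathcal R(N)+z\mathcal R(N)\subseteq\mathcal R(N+1).$$
The spaces $\mathcal R_{\mathcal J}(N)$ have this property. The *reversal* of $p$ at horizon $N$ is $z^{N-1}p(1/z)$, and the reversed spaces satisfy the same inclusion. Let $\mathcal R^+$ be the closure in $\ell^2$ of the union of the original spaces, and $\mathcal R^-$ that of the reversed spaces. Both are shift invariant.

**Lemma A.1. *(Boundary terms)*** Let $g^+\in\mathcal R(N_0)$ have reversal $g^-$ at horizon $N_0$. Set
$$a=g^+(1),\qquad a_N=a(1+z+\dots+z^{N-1}),\qquad \alpha^\pm=\frac{a-g^\pm}{1-z}.$$
Then
$$\lim_{N\to\infty}d(a_N,\mathcal R(N))^2=d(\alpha^+,\mathcal R^+)^2+d(\alpha^-,\mathcal R^-)^2 .$$

*Proof:* Summing the geometric series gives
$$a_N-g^+\sum_{i=0}^{N-N_0}z^i=\alpha^+(z)+z^{N-1}\alpha^-(1/z)=:\alpha_N .$$
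The subtracted term is in $\mathcal R(N)$, so $d(a_N,\mathcal R(N))=d(\alpha_N,\mathcal R(N))$.

Take any $p^+$ and $p^-$ in the two unions. For large $N$, the polynomial $p^++z^{N-1}p^-(1/z)$ is in $\mathcal R(N)$. Its squared distance from $\alpha_N$ is $\|\alpha^+-p^+\|^2+\|\alpha^--p^-\|^2$, because the two parts have disjoint supports. This proves the upper bound on the limit superior.

For the lower bound, let $r_N$ be $\alpha_N$ minus its projection on $\mathcal R(N)$. This sequence is bounded. Pass to a subsequence that attains $\liminf\|r_N\|$, and along which $r_N$ and its reversal converge weakly to $r^+$ and $r^-$. The sequence $\alpha_N$ and its reversal converge weakly to $\alpha^+$ and $\alpha^-$. Closed subspaces are weakly closed, so $\alpha^\pm-r^\pm\in\mathcal R^\pm$. For each fixed $k$, the first $k$ and last $k$ positions of $r_N$ are eventually disjoint. Therefore $\liminf\|r_N\|^2\ge\|r^+\|^2+\|r^-\|^2$, which proves the claim. $\square$

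In the next lemma we complexify $\ell^2$. This does not change distances from real vectors to real subspaces.

**Lemma A.2. *(Trace bound)*** Let $\mathcal R\subseteq\mathcal R'$ be closed shift-invariant subspaces such that $\mathcal W=\mathcal R'\cap\mathcal R^\perp$ is finite dimensional. Let $P$ be the orthogonal projection on $\mathcal R^\perp$, and define $A$ on $\mathcal R^\perp$ by $Af=P(zf)$. Then $\mathcal W$ is $A$-invariant, and the eigenvalues of $A|_{\mathcal W}$ lie in the open unit disk. If $a$ is constant, $\alpha\in\ell^2$ and $a-(1-z)\alpha\in\mathcal R$, then
$$d(\alpha,\mathcal R)^2-d(\alpha,\mathcal R')^2\le|a|^2\sum_{\lambda\in\mathrm{spec}(A|_{\mathcal W})}\psi(\lambda).$$
Equality holds if the sequences are scalar and $\mathcal R'=\ell^2$.

*Proof:* Shift invariance gives $A\mathcal W\subseteq\mathcal W$, and $P(zf)=APf$ for all $f\in\ell^2$. The operator $A$ is a contraction. If $Af=\lambda f$ with $|\lambda|=1$, then $\|P(zf)\|=\|zf\|$. So $zf=\lambda f$, and $f=0$.

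The adjoint $A^*$ is the backward shift restricted to $\mathcal R^\perp$. Let $E$ be the restriction of $P$ to constants. Then
$$AA^*+EE^*=I,\qquad (I-A)P\alpha=Ea .$$
For $0<t<1$, put $B_t=(I-tA)^{-1}$. Then $B_tEa=P\alpha-(1-t)AB_tP\alpha$. Since $A^{*k}f\to0$ for every $f\in\mathcal R^\perp$, we have $(1-t)B_t^*A^*f\to0$ as $t\uparrow1$. Hence $B_tEa\to P\alpha$ weakly. Moreover,
$$B_tEE^*B_t^*\preceq B_t(I-t^2AA^*)B_t^*=B_t+B_t^*-I .$$
For an orthonormal basis $\{f_i\}$ of $\mathcal W$, it follows that
$$\sum_i|\langle B_tEa,f_i\rangle|^2\le|a|^2\sum_i|E^*B_t^*f_i|^2\le|a|^2\sum_{\lambda\in\mathrm{spec}(A|_{\mathcal W})}\Big(2\,\mathrm{Re}\frac1{1-t\lambda}-1\Big).$$
As $t\uparrow1$, the left side tends to $\sum_i|\langle\alpha,f_i\rangle|^2=d(\alpha,\mathcal R)^2-d(\alpha,\mathcal R')^2$. This proves the bound.

If $\mathcal R'=\ell^2$, then $\mathcal R^\perp=\mathcal W$ and we may take $t=1$. For scalar sequences, both inequalities in the last display are then equalities. $\square$

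*Proof of Lemma 3.2:* **part 1)** Write the projection of $\theta^{\mathsf T}$ on the row space of $F_{\mathcal J}(1)$ as $a=\nu F_{\mathcal J}(1)$, for a real row vector $\nu$. By the Cayley–Hamilton theorem,
$$g^+=z\chi(z)\,\nu F_{\mathcal J}(z)/\chi(1)\in\mathcal R_{\mathcal J}(n+1),\qquad g^+(1)=a .$$
For $p\in\mathcal R_{\mathcal J}(N)$, the value $p(1)$ lies in that row space, so $p(1)\theta=\langle p,a_N\rangle$. Thus $\theta_N$ and $a_N$ have the same projection $p_N$ on $\mathcal R_{\mathcal J}(N)$, and
$$\bar\eta_{\mathcal J}^2(N)=N|a|^2-d(a_N,\mathcal R_{\mathcal J}(N))^2 .$$
Lemma A.1 gives the claim, with
$$\delta_{\mathcal J}=d(\alpha^+,\mathcal R^+_{\mathcal J})^2+d(\alpha^-,\mathcal R^-_{\mathcal J})^2.\tag{7}$$

**part 2)** The lower bound is immediate from (3). The diffuse minimizer is $\tilde u=(\theta_N-a_N)+(a_N-p_N)$. By part 1, each of its time blocks is bounded uniformly in $N$. Choose $\xi\perp\ker\mathcal O$ with $\mathcal O\xi=-\mathcal F\tilde u$. The first $\min(N,n)$ block rows of $\mathcal O$ have the same kernel as $\mathcal O$, so they determine $\xi$. These equations involve only the first $\min(N,n)$ blocks of $\tilde u$. Hence $|\xi|^2\le K_{\mathcal J}$ for all $N$. Substituting $(\xi,\tilde u)$ in (3) gives the upper bound. $\square$

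*Proof of Lemma 3.3:* Suppose first that all roots of $h$ are in the open unit disk, and put $s_l=\sum_\zeta\zeta^l\in\mathbb R$. Then
$$\log\frac{|h(e^{i\omega})|^2}{|h(1)|^2}=2\sum_{l\ge1}\frac{s_l}{l}(1-\cos l\omega),\qquad \frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos l\omega}{1-\cos\omega}\,d\omega=l .$$
So $D(|h|^2)=2\sum_ls_l=\sum_\zeta2\,\mathrm{Re}\frac{\zeta}{1-\zeta}$, which is (5).

For roots on the circle, replace $\zeta$ by $t\zeta$ and let $t\uparrow1$. Dominated convergence applies: near $\omega=0$ the numerator is even and uniformly smooth, and the other singularities are logarithmic. A root outside the disk can be replaced by $1/\bar\zeta$, which changes neither side of (5).

By the Fejér–Riesz theorem, $|b|=|h|$ on the circle for a real scalar polynomial $h$ with roots in the closed disk. Then $L_M(b)=L_M(h)$. Put $N=M+\deg h$, and let $\mathcal R(N)$ consist of the multiples of $h$ of degree less than $N$. With $g^+=h/h(1)$ and $a=1$, we have $L_M(h)=N-d(a_N,\mathcal R(N))^2$.

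The space $(\mathcal R^+)^\perp$ consists of the square-summable solutions of the recurrence with characteristic polynomial $h$. The eigenvalues of the backward shift on it are the roots of $h$ in the open disk. The reversed polynomial has no such roots, so $(\mathcal R^-)^\perp=\{0\}$. Lemmas A.1 and A.2 give $d(a_N,\mathcal R(N))^2\to\sum_\zeta\psi(\zeta)$, where roots on the circle contribute zero. Now apply (5). $\square$

*Proof of Theorem 4.1:* **step 1) Reduction.** Let $\mathcal B=\mathcal C\cup\mathcal P$. For $N\ge2$, (2) shows that $N$ samples of $\mathcal P$ are a linear function of $N-1$ samples of $\mathcal B$. So $\bar\eta_{\mathcal P}(N)\le\bar\eta_{\mathcal B}(N-1)$.

Since $F_{\mathcal P}(1)=(I-G_{pp})^{-1}G_{pc}F_{\mathcal C}(1)$, the matrices $F_{\mathcal B}(1)$ and $F_{\mathcal C}(1)$ have the same row space. In particular, $\gamma_{\mathcal B}=\gamma_{\mathcal C}$. By Lemma 3.2, it suffices to prove
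$$\delta_{\mathcal C}-\delta_{\mathcal B}\le\kappa\,\gamma_{\mathcal C}.\tag{8}$$
As $\mathcal R_{\mathcal C}(N)\subseteq\mathcal R_{\mathcal B}(N)$, we may use the same $g^+$, $a$ and $\alpha^\pm$ in (7) for both sets. We apply Lemma A.2 to the pairs $\mathcal R_{\mathcal C}^\pm\subseteq\mathcal R_{\mathcal B}^\pm$, and write $P^\pm,A^\pm,\mathcal W^\pm$ for the associated objects.

**step 2) The start of the record.** For a parity check $q=(q^c,q^p)$ of $\mathcal B$, put
$$\Lambda(q)=\sum_{k\ge1}q_k^pG_{pp}^{k-1}\in\mathbb R^{1\times m}.$$
Let $\deg q\le N$. By (2), the residual of $q$ equals $\Lambda(q)x_p[1]$ plus a linear function of $x_c[1],\dots,x_c[N]$. If $\Lambda(q)=0$, this linear function is free of $x[0]$. Therefore
$$\Lambda(q)=0\ \Longrightarrow\ qF_{\mathcal B}\in\mathcal R_{\mathcal C}(N).\tag{9}$$
It follows that $P^+(qF_{\mathcal B})=\Phi(\Lambda(q))$ for a linear map $\Phi$ on the range of $\Lambda$. The image of $\Phi$ is finite dimensional and dense in $P^+\mathcal R_{\mathcal B}^+=\mathcal W^+$, so it equals $\mathcal W^+$.

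We have $\Lambda(zq)=\Lambda(q)G_{pp}$. Hence the range of $\Lambda$ is invariant under right multiplication by $G_{pp}$, and $\Phi(\nu G_{pp})=A^+\Phi(\nu)$ on this range. Thus $A^+|_{\mathcal W^+}$ is a quotient of a restriction of $G_{pp}$, and its characteristic polynomial divides $\chi_p$. Lemma A.2 gives
$$d(\alpha^+,\mathcal R^+_{\mathcal C})^2-d(\alpha^+,\mathcal R^+_{\mathcal B})^2\le\gamma_{\mathcal C}\sum_{\lambda\in\mathrm{spec}(G_{pp}),\,|\lambda|<1}\psi(\lambda).\tag{10}$$

**step 3) The end of the record.** Consider the polynomials $\tilde q(z)=z^Nq(1/z)$, where $N$ is arbitrary and $q$ is a parity check of $\mathcal B$ of degree at most $N$. They form a shift-invariant vector space, because $(q,N)$ and $(zq,N+1)$ give the same $\tilde q$, while $(q,N+1)$ gives $z\tilde q$. The reversal of $qF_{\mathcal B}$ is $z^{-1}\tilde q(z)F_{\mathcal B}(1/z)$. This depends linearly on $\tilde q$ and commutes with the shift.

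Let $\Gamma$ act as $G_{pp}^{-1}$ on the generalized eigenspaces of the non-zero eigenvalues of $G_{pp}$, and as zero on its generalized kernel. Put
$$\Lambda^-(\tilde q)=\sum_{i\ge0}\tilde q_i^{\,p}\,\Gamma^{i+1},$$
so that $\Lambda^-(z\tilde q)=\Lambda^-(\tilde q)\Gamma$. Represent $\tilde q$ with $N>m+\deg\tilde q$. Then
$$\Lambda(q)=\sum_i\tilde q_i^{\,p}G_{pp}^{N-i-1}=\Lambda^-(\tilde q)\,G_{pp}^N .$$
If $\Lambda^-(\tilde q)=0$, then (9) shows that the reversal of $qF_{\mathcal B}$ is in $\mathcal R^-_{\mathcal C}$.

The argument of step 2 now applies with $\Lambda^-$ in place of $\Lambda$. The range of $\Lambda^-$ lies in the row space of $\Gamma$. On that space, $\Gamma$ has the eigenvalues $1/\lambda$ with $0\ne\lambda\in\mathrm{spec}(G_{pp})$. Only those in the open disk can be eigenvalues of $A^-|_{\mathcal W^-}$. Since $\psi(1/\lambda)=\psi(\lambda)$,
$$d(\alpha^-,\mathcal R^-_{\mathcal C})^2-d(\alpha^-,\mathcal R^-_{\mathcal B})^2\le\gamma_{\mathcal C}\sum_{\lambda\in\mathrm{spec}(G_{pp}),\,|\lambda|>1}\psi(\lambda).$$
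Adding this to (10) proves (8).

**step 4) Equality.** If $e_c^{\mathsf T}q(G)=0$, then $e_c^{\mathsf T}G^kq(G)=0$ for all $k$, and observability gives $q(G)=0$. Observability from one node also makes $\chi$ the minimal polynomial of $G$. As $\chi(0)\ne0$, we obtain $\pi_c=z\chi$.

Let $\Pi_s$ consist of the rows of $\Pi$ in $\mathcal S$. Taking the Schur complement of the blocks $\mathcal S$ and $\mathcal P$ in $zI-G$ gives
$$\pi_cF_c=\chi_p\,b,\qquad b(z)=z\,G_{cs}\,\mathrm{adj}(zI-G_{ss})\,\Pi_s\Sigma^{1/2}.$$
By (6), $\bar\eta_c^2(N)=\gamma_cL_{N-n}(\chi_pb)$.

Since $G_{pc}\ne0$, the data of $\mathcal P$ linearly determine $x_c[k]$ for $1\le k\le N-1$. Through the state equation of $c$, they then determine $G_{cs}x_s[k]$ for $1\le k\le N-2$.

Let $q=z\chi_sh$ be a scalar polynomial of degree at most $N-2$. Apply the Cayley–Hamilton theorem to the subsystem $\mathcal S$, whose inputs are $w$ and $x_c$. It shows that $\sum_kq_kG_{cs}x_s[k]$ equals $\sum_i(hb)_iu[i]$ plus a linear function of $x_c[1],\dots,x_c[N-3]$. The factor $z$ in $q$ ensures that $x_c[0]$ does not appear. Hence $hb\in\mathcal R_{\mathcal P}(N)$ whenever
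$$\deg h<N-2-\mathrm{card}(\mathcal S)=N-n+m-1 .$$
The vector $b(1)$ is a non-zero multiple of $F_c(1)$, so $\bar\eta^2_{\mathcal P}(N)\ge\gamma_cL_{N-n+m-1}(b)$. Lemma 3.3 yields
$$\Delta(\mathcal P)\ge m-1+D(|\chi_p|^2)=\kappa-1.\qquad\square$$

*Proof of Theorem 4.3:* Put $\varphi(z)=\mathbb E[z^{-\tau_j}]$, so that $F_j=\rho_j\varphi F_c$ by (2). As in step 4 above, every parity check $q$ of $c$ satisfies $q(G)=0$. It is therefore also a parity check of $j$.

**part 1)** For such a check with $\deg q\le N$, let $p_c=qF_c$ and $p_j=qF_j=\sum_lt_lz^{-l}p_c$. Since $p_j$ is a polynomial, we may discard the negative powers in each term. Since $\deg p_c<N$, this removes all terms with $l\ge N$. Therefore
$$\|p_j\|\le\rho_j\Pr[\tau_j<N]\,\|p_c\|,\qquad p_j(1)=\rho_j\,p_c(1).\tag{11}$$
By (4), $|p_c(1)\theta|\le\Pr[\tau_j<N]\,\bar\eta_j(N)\,\|p_c\|$. This proves part 1.

**part 2)** We have $\gamma_j=\gamma_c$. For $N>n$, put $M=N-n_c+1\ge1$. Then
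$$\bar\eta_j^2(N)-\bar\eta_c^2(N)\ge\gamma_c\big[L_M(\pi_cF_j)-L_M(\pi_cF_c)\big].\tag{12}$$
As $\tau_j$ is not constant, $|\varphi|<1$ at all but finitely many points of the circle. Evaluate both quotients at a maximizer for $L_M(\pi_cF_c)$. Parseval's identity then shows that the bracket is positive for every $M$. By Lemma 3.3, it tends to $-D(|\varphi|^2)>0$.

The left side of (12) is thus at least some $\epsilon>0$ for all $N>n$. By Lemma 3.2, any $s_0>K_c/\epsilon$ has the required property.

**part 3)** Now $\pi_j=\pi_c$, so (12) is an equality and $\Delta(j)=-D(|\varphi|^2)\ge0$. Write $\varphi=h/\chi_p$, where $\deg h=m-\mathrm{dist}(c,j)$. By (5) and the second expression for $\psi$,
$$D(|h|^2)\ge2\frac{h'(1)}{h(1)}-2\deg h,$$
with equality if all roots of $h$ are in the closed disk. The corresponding equality holds for $\chi_p$, because $G_{pp}$ is stable. Hence
$$-D(|\varphi|^2)\le-2\varphi'(1)-2\,\mathrm{dist}(c,j)=2\big(\mathbb E[\tau_j]-\mathrm{dist}(c,j)\big).\tag{13}$$

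The permutation expansion of the adjugate writes $\rho_jh=e_j^{\mathsf T}\mathrm{adj}(zI-G_{pp})G_{pc}$ as a sum over simple paths from $c$ to $j$. Each term is the weight of the path times the characteristic polynomial of $G_{pp}$ with the nodes of the path deleted. If there is only one path, the roots of $h$ are eigenvalues of a principal submatrix of the stable non-negative matrix $G$. They lie in the open disk, so (13) is an equality. $\square$

*Proof of Corollary 4.4:* Take $\mu_1=0$, and form the residual spaces with $\Sigma=1$. The map $p_c\mapsto p_j$ in the previous proof is injective. It sends $\mathcal R_c(N)$ onto a subspace of $\mathcal R_j(N)$ of the same dimension.

In a suitable orthonormal basis of either space, the residual vector has law $\mathcal N(0,\sigma_1^2I)$ or $\mathcal N(te_1,\sigma_2^2I)$. Here $t=|\mu_2|\max_p|p(1)|/\|p\|$, with the maximum taken over that space. By (11), the value of $t$ at $j$ is at least its value at $c$.

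The Bayes error of this residual problem is non-increasing in $t$. This is clear if $\sigma_1=\sigma_2$. Otherwise, by symmetry, let $\sigma_1<\sigma_2$. The MAP region for $H_1$ is a ball, possibly empty, centered at $-t\sigma_1^2(\sigma_2^2-\sigma_1^2)^{-1}e_1$. Keep this ball fixed and increase $t$. The error under $H_1$ is unchanged. The error under $H_2$ cannot increase, because the mean moves away from the center of the ball. So $\mathbb P_e(j)$ is at most the residual error at $c$.

Finally, the data at $c$ are equivalent to the residuals together with a vector $Bx[0]+B'u$, where $B$ has full row rank. The vector $Bx[0]$ is independent of $u$ and has covariance $sBB^{\mathsf T}$. Under either hypothesis, deleting $B'u$ changes the joint law by $o(1)$ in total variation as $s\to\infty$. Hence $\mathbb P_e(c)$ tends to the residual error at $c$. $\square$

*Proof of Theorem 4.5:* Put $f=|T_c\Sigma^{1/2}|^2$. On the unit circle,
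$$|F_c|^2=f+\sigma_v^2,\qquad \rho_j^{-2}|F_j|^2=|\varphi|^2f+\rho_j^{-2}\sigma_v^2 .$$
Also $F_j(1)\theta=\rho_jF_c(1)\theta$. So $\gamma_j-\gamma_c$ has the sign of $\rho_j-1$, and Lemma 3.2 proves part 3.

If $\rho_j\ge1$, then $\rho_j^{-2}|F_j|^2<|F_c|^2$ almost everywhere. An optimal parity check of $c$ is also a check of $j$. Using it in (4) gives $\bar\eta_j^2(N)>\bar\eta_c^2(N)$ for all $N>n$. If $\rho_j>1$, the difference tends to infinity. If $\rho_j=1$, then (12) holds, and its bracket tends to $D(|F_c|^2/|F_j|^2)>0$. In both cases the difference is bounded away from zero, and Lemma 3.2 proves part 1.

Under the assumptions of part 2, (12) is an equality. Moreover, $|F_c|^2/|F_j|^2\le|\varphi|^{-2}$, and both sides equal one at $z=1$. The claim follows from (13). $\square$

*Proof of Theorem 4.6:* By scaling, take $\sigma=\theta=1$. By (3),
$$N-\eta_i^2(N)=\max\Big\{\sum_{k=0}^{N-1}\big(2\tilde u[k]-\tilde u[k]^2\big)-\frac{|\xi|^2}{s}\Big\}.\tag{14}$$
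The maximum is over trajectories with initial state $\xi$, input $\tilde u$, and $x_i[1]=\dots=x_i[N]=0$. Each summand is at most one.

**step 1) The last node.** Let $i=n$. Reading the state equations from node $n$ down to node 1 gives $x_l[k]=0$ for $1\le k\le N-n+l$, and then $\tilde u[k]=0$ for $1\le k\le N-n$. So (14) is at most $n$. This argument uses only that $G$ is tridiagonal with non-zero subdiagonal.

Conversely, take $\xi=0$, with $\tilde u=1$ on the last $n-1$ steps and zero before. This trajectory is feasible. Thus $n-1\le N-\eta_n^2(N)\le n$ for $N\ge n$.

**step 2) Upper bound for node $j$.** Let $n\ge2j$, and define a vector $\ell$ by
$$\ell_i=i\quad(i\le j),\qquad \ell_i=\frac{j(n+1-i)}{n+1-j}\quad(i\ge j).$$
Then $|\ell|^2=j^2n/3+O(1)$, and $(G\ell)_i=\ell_i$ for $i\ne j$. Since $G$ is symmetric and $\ell_1=1$,
$$x_j[k]=0\ \Longrightarrow\ \ell^{\mathsf T}x[k+1]=\ell^{\mathsf T}x[k]+\tilde u[k].\tag{15}$$

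On a feasible trajectory, induction on $i$ in the state equations gives $x_{j-i}[k]=-x_{j+i}[k]$ for $0\le i<j$ and $1\le k\le N-i$. Put $N'=N-j+1$ and $\mathcal P=\{j+1,\dots,n\}$. By (2) and $\|G\|_2<1$,
$$|x[N']|\le\sqrt2\,|x_p[N']|\le\epsilon_N|\xi|,\qquad \epsilon_N=\sqrt2\,\|G_{pp}\|_2^{N'-1}\to0 .$$
Summing (15), and using $x[1]=G\xi+e_1\tilde u[0]$, gives
$$\sum_{k<N'}\tilde u[k]=\ell^{\mathsf T}x[N']-\ell^{\mathsf T}G\xi\le(1+\epsilon_N)|\ell|\,|\xi| .$$
The remaining $j-1$ summands in (14) contribute at most $j-1$. Maximizing over $|\xi|$, we obtain
$$\limsup_{N\to\infty}\big(N-\eta_j^2(N)\big)\le s|\ell|^2+j-1 .$$

**step 3) Lower bound for node $j$.** Choose $\xi_i=-s\ell_i$ for $i>j$, $\xi_j=0$, and $\xi_{j-i}=-\xi_{j+i}$ for $1\le i<j$. Apply the input $\tilde u[k]=-\beta x_{2j}[k]$. It preserves the relations $x_{j-i}=-x_{j+i}$ for $0\le i<j$. So $x_j[k]=0$ for all $k$, $x_p[k]=G_{pp}^k\xi_p$, and $x[k]\to0$. By (15),
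$$\sum_{k\ge0}\tilde u[k]=-\ell^{\mathsf T}\xi=s|\ell|^2+O(1),\qquad |\xi|^2=s^2|\ell|^2+O(1).$$

Consider the walk on $\mathbb Z$ that steps left and right with probability $\beta$ each, and otherwise stays put. Let $\omega_k$ be the probability that this walk, started at $2j$, avoids $j$ for $k$ steps. The sequence $\omega_k$ does not depend on $n$, and it decreases to zero by recurrence. Since $0\le\ell_i\le j$, we have $0\le\tilde u[k]\le\beta sj\,\omega_k$. For every fixed $k_0$,
$$\sum_{k\ge0}\tilde u[k]^2\le k_0(\beta sj)^2+\beta sj\,\omega_{k_0}\sum_{k\ge0}\tilde u[k].$$
Hence $\sum_k\tilde u[k]^2=o(n)$, and (14) gives
$$\liminf_{N\to\infty}\big(N-\eta_j^2(N)\big)\ge s|\ell|^2-o(n).$$
Combining the three steps with $|\ell|^2=j^2n/3+O(1)$ completes the proof. $\square$

## References

[1] R. Anguluri, V. Katewa, S. Roy, F. Pasqualetti. Network theoretic analysis of maximum a posteriori detectors for optimal input detection. arXiv:2002.07673. Journal version: *Automatica* 141 (2022), 110277.

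[2] R. Anguluri, R. Dhal, S. Roy, F. Pasqualetti. Network invariants for optimal input detection. *American Control Conference*, 2016.

[3] F. Pasqualetti, F. Dörfler, F. Bullo. Attack detection and identification in cyber-physical systems. *IEEE Trans. Automatic Control* 58 (2013).

[4] S. Sarker, S. Roy. On the spatial pattern of input-output metrics for a network synchronization process. arXiv:2207.10868.

[5] J. Abad Torres, S. Roy. Graph-theoretic analysis of network input–output processes: zero structure and its implications on remote feedback control. *Automatica* 61 (2015).

[6] D. Materassi, M. V. Salapaka. Signal selection for estimation and identification in networks of dynamic systems: a graphical model approach. arXiv:1905.12132.

[7] E. Y. Chow, A. S. Willsky. Analytical redundancy and the design of robust failure detection systems. *IEEE Trans. Automatic Control* 29 (1984).

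[8] P. de Jong. The diffuse Kalman filter. *Annals of Statistics* 19 (1991).

[9] B. Sz.-Nagy, C. Foias. *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.

[10] U. Grenander, G. Szegő. *Toeplitz Forms and Their Applications*. University of California Press, 1958.

[11] R. K. Adenstedt. On large-sample estimation for the mean of a stationary random sequence. *Annals of Statistics* 2 (1974).

[12] B. Ninness, H. Hjalmarsson. Variance error quantifications that are exact for finite-model order. *IEEE Trans. Automatic Control* 49 (2004).

[13] C.-T. Lin. Structural controllability. *IEEE Trans. Automatic Control* 19 (1974).
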